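# Exponential Mixing Times for Bayesian CART with All Four Moves

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian CART samples a posterior over decision trees using four Markov chain Monte Carlo (MCMC) moves: Grow, Prune, Change and Swap. Ronen, Saarinen, Tan, Duncan and Yu (2022) proved that the mixing time is exponential in the sample size $n$ when only Grow and Prune are allowed and the noise variance is fixed. They left the full sampler open. We prove that its mixing time is exponential for every nonconstant regression function, provided the features have at least three levels and full support. The noise variance may be fixed or unknown. We also prove a matching upper bound, which identifies the exponential rate as a combinatorial barrier. The proof finds an integer invariant that no move can alter without biasing the fit. If some feature is irrelevant, the slowdown also affects the sampled regression function under the default initialization. For binary features, and for a marginalized sampler with two or more trees, the mixing time is polynomial in $n$.

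## 1 Introduction

Decision trees (Breiman et al., 1984) are usually fitted greedily, which gives neither a guarantee of optimality nor a measure of uncertainty. Bayesian CART (Chipman et al., 1998; Denison et al., 1998) replaces the greedy search with a posterior distribution over trees. Its sum-of-trees extension, BART (Chipman et al., 2010), is now a standard tool for regression and causal inference (Hill et al., 2020).

These posteriors have strong frequentist guarantees (Ročková and van der Pas, 2020). A user benefits from those guarantees only if the MCMC sampler approaches the posterior in a reasonable time.

### 1.1 Prior Work on the Mixing of Tree Samplers

Poor mixing was already reported by Chipman et al. (1998). Wu et al. (2007) and Pratola (2016) designed new proposals to make the upper levels of a tree easier to rearrange.

Ronen et al. (2022) proved the first lower bound. For one tree with Grow and Prune moves, they showed that

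$$
t_{mix}\ge \exp\Big(\frac{n}{2a\sigma^2}\operatorname{Var}\{f_0(\mathbf x)\}-O(\sqrt{n\log n})\Big), \tag{1}
$$

where $f_0$ is the regression function and $a\sigma^2$ is the fixed noise variance of the model. Their chain must pass through the one-leaf tree to replace its root split. Change and Swap remove this bottleneck, and the authors posed the unrestricted move set as an open problem.

Kim and Ročková (2025) studied one-dimensional dyadic trees. They proved a superpolynomial lower bound for Grow and Prune when the signal is isolated, and polynomial upper bounds for connected signals or larger proposals.

Tan et al. (2024) studied the time needed to reach the smallest unbiased models from the default initialization, using a BART sampler with the leaf parameters integrated out. For additive regression functions with at least as many components as trees, they obtained a lower bound of order $n^{1/2}$. They also gave upper bounds for very large ensembles, more global moves and tempering.

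To our knowledge, every earlier exponential lower bound for these samplers restricts the moves.

### 1.2 BART and Bayesian CART

Our main object is Bayesian CART, that is, one tree with all four moves. Table 1 compares the lower bounds.

| Trees | Moves | Regression function | Bound | Reference |
|---|---|---|---|---|
| 1 | Grow, Prune | nonconstant | mixing time $e^{\Omega(n)}$ | Ronen et al. |
| $M$ | all four | additive, at least $M$ components | hitting time $\Omega(n^{1/2})$ | Tan et al. |
| 1 | all four | nonconstant | mixing time $e^{\Theta(n)}$ | Theorem 1 |
| 1 | all four | nonconstant, one irrelevant feature | hitting time $e^{\Omega(n)}$ | Theorem 6 |

*Table 1. Bounds for discrete features. The last two rows assume at least three levels and full support.*

### 1.3 Our contributions

1. **Mixing time with all four moves:** We prove exponentially slow mixing for every nonconstant $f_0$, with fixed or unknown variance, and give a matching upper bound. This removes two of the four simplifications made by Ronen et al.
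2. **Size of the exponent:** We compute it exactly for one feature, and up to a dimension-free factor for additive functions under the uniform design. We also show that (1) is sharp for Grow and Prune.
3. **Default initialization:** If a feature is irrelevant, the chain can keep a useless root split for exponentially long. This is visible in the sampled function.
4. **Limits:** Exponential bounds are false for binary features, and for the marginalized sampler with two or more trees.

## 2 Preliminaries

### 2.1 The Bayesian model

**Parameter space:** Let $\mathcal X=\{1,\dots,m\}^d$ with $m\ge2$. A *rule* is a pair $A=(v,\tau)$ with $1\le v\le d$ and $1\le\tau\le m-1$. It sends $A^-=\{x_v\le\tau\}$ to the left and $A^+=\{x_v>\tau\}$ to the right. We write $A[L,R]$ for the tree with root rule $A$ and subtrees $L,R$.

The *cell* of a node is the box of points that reach it. Let $\Omega$ be the finite set of trees whose cells are all nonempty. Membership in $\Omega$ is equivalent to the following condition.

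> **(V)** Below a node with rule $(v,\tau)$, thresholds on feature $v$ are less than $\tau$ in the left subtree and greater than $\tau$ in the right subtree.

The one-leaf tree is $\mathcal T_0$. A tree is *full* if each leaf is a single point.

**Priors and likelihood:** The prior on $\mathcal T$ is any fixed positive distribution on $\Omega$, such as that of Chipman et al. (1998). If $\mathcal T$ has $b$ leaves, the leaf values have prior $\mathcal N(\bar\mu\mathbf 1,\sigma^2\mathbf I_b)$. Together with $\mathcal T$ they define a function $f$, and the responses are modeled as independent $\mathcal N(f(\mathbf x_i),a\sigma^2)$ variables. Either $\sigma^2$ is fixed, or it has an inverse gamma prior and is integrated out, as in the original algorithm. We write $\pi$ for the marginal posterior on $\Omega$.

### 2.2 Sampling from the posterior

Grow splits a leaf, and Prune reverses a Grow. The other moves rewrite the subtree at some node $u$, which we call the *top node* of the move:

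$$
\begin{array}{lrcl}
\text{Change:}& A[L,R]&\leftrightarrow& B[L,R]\\
\text{left Swap:}& A[B[L,P],R]&\leftrightarrow& B[A[L,P],R]\\
\text{right Swap:}& A[L,B[P,R]]&\leftrightarrow& B[L,A[P,R]]\\
\text{double Swap:}& A[B[L,P],B[P',R]]&\leftrightarrow& B[A[L,P],A[P',R]].
\end{array}
$$

The double Swap is the convention of Chipman et al. (1998) for two children with the same rule. Appendix A.4 shows that our main theorem also holds if this move exchanges $P$ and $P'$.

The sampler picks a move type with fixed positive probabilities, proposes a random move of that type, and applies the Metropolis–Hastings filter. It stays put if the move is unavailable or would leave $\Omega$. We call its kernel $Q$. Two trees are *adjacent* if one move relates them. There is a constant $c>0$, independent of $n$, such that adjacent trees satisfy

$$
\pi(\mathcal T)Q(\mathcal T'\mid\mathcal T)\ge c\min\{\pi(\mathcal T),\pi(\mathcal T')\}. \tag{2}
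$$

Since Grow is unavailable at a full tree, we may also assume that the chain stays at a full tree with probability at least $c$.

## 3 Mixing Time Bounds

**Notation and assumptions:** The data are $n$ i.i.d. copies of $(\mathbf x,y)$ with $|y|\le K$. The law $\nu$ of $\mathbf x$ satisfies $\nu_{\min}=\min_x\nu(x)>0$. Put $f_0(\mathbf x)=\mathbb E\{y\mid\mathbf x\}$ and $s^2=\mathbb E\operatorname{Var}\{y\mid\mathbf x\}$. When $\sigma^2$ is unknown, we assume $s^2>0$.

Everything except $n$ is fixed, and implicit constants may depend on the fixed quantities, including $m$ and $d$. All statements are for sufficiently large $n$. The mixing time is

$$
t_{mix}=\min\{t:\max_{\mathcal T}\|Q^t(\cdot\mid\mathcal T)-\pi\|_{TV}\le 1/4\}.
$$

Let $\mathcal T(\mathbf x)$ be the leaf containing $\mathbf x$. Define the *impurity* of a tree and the *barrier* by

$$
H(\mathcal T)=\mathbb E\operatorname{Var}\{f_0(\mathbf x)\mid\mathcal T(\mathbf x)\},\qquad
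\Gamma=\max_{\mathcal T,\mathcal T'\text{ full}}\ \min_{\gamma:\mathcal T\to\mathcal T'}\ \max_{\mathcal S\in\gamma}H(\mathcal S), \tag{3}
$$

where $\gamma$ ranges over paths of adjacent trees. Finally, let

$$
\varphi(h)=\frac{h}{2a\sigma^2}\quad(\sigma^2\text{ fixed}),\qquad
\varphi(h)=\frac12\log\Big(1+\frac h{s^2}\Big)\quad(\sigma^2\text{ unknown}).
$$

**Theorem 1 (Mixing time with all four moves).** *Suppose $m\ge3$ and $f_0$ is not constant. With probability at least $1-1/n$, the Bayesian CART chain satisfies*

$$
t_{mix}=\exp\Big(n\varphi(\Gamma)+O(\sqrt{n\log n})\Big),
\qquad\text{where}\qquad
\Gamma\ge\frac{2\nu_{\min}}{m^{2d}}\operatorname{Var}\{f_0(\mathbf x)\}>0 .
$$

The displayed bound on $\Gamma$ covers every $f_0$ and is often far from sharp. Section 4.1 gives better ones. Dropping Change or Swap can only increase $\Gamma$, and the theorem holds for those samplers too.

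The first step reduces the problem to the barrier. This kind of reduction is standard for simulated annealing (Hajek, 1988; Holley and Stroock, 1988). The link between marginal likelihood and impurity is due to Ronen et al. (2022, Lemma 4).

**Lemma 2 (Barrier and mixing time).** *Consider any set of the above moves that includes Grow and Prune, and let $\Gamma$ be its barrier. With probability at least $1-1/n$,*

$$
\log t_{mix}=n\varphi(\Gamma)+O(\sqrt{n\log n}).
$$

*If any two full trees are joined by a path of full trees, then $t_{mix}\le n^{O(1)}$ on the same event.*

The main task is to show that $\Gamma>0$. Redundant splits cost only a polynomial factor in posterior mass, so the chain may add any number of them before it rearranges the tree. We must rule out all such detours.

A *$v$-edge at level $\ell$* is a pair $\{x,x+e_v\}\subset\mathcal X$ with $x_v=\ell$. A tree *cuts* an edge if its endpoints lie in different leaves. Because (V) holds both before and after a move, certain edges cannot be cut.

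**Lemma 3 (Moves and uncut edges).** *Let $\mathcal T,\mathcal T'\in\Omega$ be related by a Change or Swap. Suppose the top node has cell $C$, rule $A=(v,\tau)$ in $\mathcal T$, and rule $B=(w,\rho)$ in $\mathcal T'$.*

*(i) If $v\ne w$, then $\mathcal T'$ cuts no $v$-edge contained in $C\cap A^-\cap B^+$.*

*(ii) For a Change or right Swap, $\mathcal T$ cuts no $w$-edge of level at least $\rho$ contained in $C\cap A^-$.*

*Every Swap has $v\ne w$.*

For $g:\mathcal X\to\mathbb R$, let $Z(g)$ be the set of trees on whose leaves $g$ is constant. We say that $g$ *varies with $x_v$* on a box if it differs at two points of the box that differ only in coordinate $v$. Equivalently, it differs across some $v$-edge of the box.

A node with rule $(v,\tau)$ is *unfinished* if $g$ varies with $x_v$ on the cell of its left child. The *left spine* consists of the internal nodes on the path from the root to the leftmost leaf. Let

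$$
N_g^-(\mathcal T)=\text{the number of unfinished nodes on the left spine of }\mathcal T .
$$

Define $N_g^+$ in the same way, with left and right exchanged throughout.

**Lemma 4 (Conserved spine counts).** *If $\mathcal T,\mathcal T'\in Z(g)$ are adjacent, then $N^-_g(\mathcal T)=N^-_g(\mathcal T')$ and $N^+_g(\mathcal T)=N^+_g(\mathcal T')$.*

The lemmas are proved in Appendix A.1. To turn uncut edges into impurity, give the edge $e=\{x,x'\}$ the weight

$$
\omega(e)=\min_\theta\sum_{z\in e}\nu(z)(f_0(z)-\theta)^2=\frac{\nu(x)\nu(x')}{\nu(x)+\nu(x')}\big(f_0(x)-f_0(x')\big)^2 .
$$

The endpoints of an uncut edge share a leaf mean. Hence

$$
H(\mathcal T)\ge\sum_i\omega(e_i)\quad\text{if the edges }e_i\text{ are pairwise disjoint and uncut by }\mathcal T. \tag{4}
$$

**Proof of Theorem 1.** By Lemma 2, it suffices to bound $\Gamma$. Let $r=\max f_0-\min f_0$, so that $r^2\ge4\operatorname{Var}\{f_0(\mathbf x)\}$. Two consecutive values $\theta<\theta'$ of $f_0$ differ by at least $r/m^d$. Put $g=\mathbf 1\{f_0\le\theta\}$.

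The function $g$ differs across some $v$-edge, say at level $\tau$. Suppose first that $\tau\le m-2$. In a full tree with root rule $(v,m-1)$, the root is unfinished, so $N_g^-\ge1$. In a full tree with left spine $(1,1),(2,1),\dots,(d,1)$, the left child of each spine node contains only one level of the feature just split. That tree has $N_g^-=0$.

Otherwise $\tau=m-1\ge2$, and the mirror argument gives two full trees with different values of $N_g^+$.

In either case, Lemma 4 shows that every path between the two trees contains a tree $\mathcal S\notin Z(g)$. Some leaf of $\mathcal S$ then contains an edge across which $g$ differs. By (4),

$$
H(\mathcal S)\ge\frac{\nu_{\min}}2\cdot\frac{r^2}{m^{2d}}\ge\frac{2\nu_{\min}}{m^{2d}}\operatorname{Var}\{f_0(\mathbf x)\}.\qquad\square
$$

## 4 Further Results on Mixing for Bayesian CART and BART

The proofs for this section are in Appendices A.2 and A.3.

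### 4.1 The size of the exponent

**Theorem 5 (Barrier estimates).** *Let $m\ge3$. With Grow and Prune alone, $\Gamma=\operatorname{Var}\{f_0(\mathbf x)\}$. With all four moves, the following hold.*

*(a) If $d=1$, then $\Gamma=\max_e\omega(e)$.*

*(b) If $d\ge2$, then for every rule $(v,\tau)$ with $\tau\le m-2$,*

$$
\min_{w\ne v}\ \sum_{\substack{e\subset\{x_w=m\}\\ e\text{ a }v\text{-edge at level }\tau}}\omega(e)\ \le\ \Gamma\ \le\ \max_j\mathbb E\operatorname{Var}\{f_0(\mathbf x)\mid\mathbf x_{-j}\}.
$$

*For $\tau\ge2$, the lower bound holds with the face $\{x_w=1\}$ in place of $\{x_w=m\}$.*

*(c) If $d\ge2$, $\nu$ is uniform and $f_0(x)=\sum_{j=1}^d f_j(x_j)$, then*

$$
2m^{-4}V\le\Gamma\le V,\qquad V=\max_j\operatorname{Var}\{f_j(x_j)\}.
$$

With Lemma 2, the first statement shows that the rate in (1) is exact. In the additive case, Change and Swap reduce the barrier from the sum of the component variances to the largest one, up to a factor depending only on $m$.

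### 4.2 A useless root split persists from the default initialization

Tan et al. (2024) point out two weaknesses of mixing time bounds on $\Omega$. The worst initial tree may be unrealistic, and different trees may represent the same functions. The next result addresses both.

Call a rule $(v,\tau)$ *idle* if $f_0$ is equal across every $v$-edge at level $\tau$. Following Tan et al., let $\mathrm{OPT}$ be the set of trees in $Z(f_0)$ with the fewest leaves. Let $h_0$ be the smallest positive edge weight, and put $t_n=\exp(n\varphi(h_0)/2)$.

**Theorem 6 (Trapping from the one-leaf tree).** *Suppose $m\ge3$, and $f_0$ is nonconstant and does not depend on some feature. Start the four-move chain at $\mathcal T_0$. With probability tending to one over the data, the following hold.*

*(a) $\pi(\mathrm{OPT})\ge1-n^{-1/4}$, and no tree in $\mathrm{OPT}$ contains an idle rule.*

*(b) With probability at least $n^{-O(1)}$, the root rule is idle at every time $1\le t\le t_n$. Hence the expected hitting time of $\mathrm{OPT}$ is $e^{\Omega(n)}$.*

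*(c) For Lebesgue-almost every $\nu$, the probability in (b) is at least a positive constant. At every time $1\le t\le t_n$, the law of the sampled function is then at least a constant away from the posterior of $f$ in total variation.*

The sampled function is obtained by drawing leaf values from their posterior given the current tree. Concentration on $\mathrm{OPT}$ was shown by Tan et al. for fixed variance. We include a short proof that covers both variance settings.

### 4.3 When mixing is polynomial

The marginalized sampler of Tan et al. acts on $M$-tuples of trees. It proposes a move in a uniformly chosen tree and accepts it using the posterior with all leaf values integrated out.

**Proposition 7 (Polynomial mixing).** *For every $f_0$, with probability at least $1-1/n$, we have $t_{mix}\le n^{O(1)}$ for:*

*(a) Bayesian CART with all four moves and $m=2$;*

*(b) the marginalized sampler with fixed $\sigma^2$, any $m$, and any fixed $M\ge2$.*

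Theorem 1 also needs a support condition, although (1) does not. If $d=1$, $m=3$ and $\nu(2)=0$, then a Prune, a Change and a Grow join the two full trees at zero impurity, so $\Gamma=0$.

## 5 Discussion

Change and Swap can lower the exponential rate of the mixing time, but with three or more levels they never reduce it to zero for a nonconstant signal. Unlike the obstruction for Grow and Prune, the obstruction here need not stay at the root. An unfinished node may move along the spine and even change its feature, but it cannot disappear while the fit is unbiased. This agrees with the experiments of Ronen et al., in which the full sampler remained stuck on large datasets.

Our results concern a fixed grid, and the error terms are not uniform in $m$ and $d$. The trapped trees in Theorem 6 are unbiased. That theorem therefore shows a failure to recover structure, such as which features matter, and does not show inconsistent prediction.

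**Future Directions:** We do not have a closed form for $\Gamma$ when $d\ge2$. We also do not know whether the uniform design always has $\Gamma\ge\operatorname{Var}\{f_0(\mathbf x)\}/\mathrm{poly}(m,d)$. Grids that grow with $n$ and the backfitting sampler for BART lie outside our analysis.

## A Appendix

### A.1 Proof details for Section 3

#### A.1.1 Proof of Lemma 2 (Barrier and mixing time)

We use two facts about finite, irreducible, aperiodic, reversible chains (Levin et al., 2009, Theorems 7.3 and 12.3). Let $Q(S,S^c)=\sum_{z\in S,\,z'\notin S}\pi(z)Q(z'\mid z)$, and let $\gamma_*$ be the absolute spectral gap. Then

$$
t_{mix}\ge\frac{\pi(S)}{4Q(S,S^c)}\ \text{ if }0<\pi(S)\le\tfrac12,
\qquad
t_{mix}\le\Big\lceil\gamma_*^{-1}\log\frac4{\min\pi}\Big\rceil. \tag{5}
$$

*Step 1: Concentration.* Consider the $3m^d$ averages $n^{-1}\sum_i\mathbf 1\{\mathbf x_i=x\}y_i^k$, for $x\in\mathcal X$ and $k=0,1,2$. By Hoeffding's inequality, with probability at least $1-1/n$ they are all within $O(\sqrt{\log n/n})$ of their means. We work on this event. In particular, each point of $\mathcal X$ is observed at least $n\nu_{\min}/2$ times.

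Let $\mathrm{RSS}(\mathcal T)$ be the residual sum of squares about the leaf means, and let $n\hat s^2$ be its value for a full tree. Put $\hat H(\mathcal T)=\mathrm{RSS}(\mathcal T)/n-\hat s^2$. Both $\hat s^2$ and $\hat H(\mathcal T)$ are smooth functions of the averages near their means. They are therefore within $O(\sqrt{\log n/n})$ of $s^2$ and $H(\mathcal T)$.

*Step 2: Posterior weights.* Suppose the leaves have counts $n_1,\dots,n_b$ and means $\bar y_1,\dots,\bar y_b$. Gaussian integration gives

$$
p(\mathbf y\mid\mathcal T,\mathbf X,\sigma^2)=(2\pi a\sigma^2)^{-n/2}\prod_{i=1}^b(1+n_i/a)^{-1/2}\,e^{-W(\mathcal T)/(2a\sigma^2)},
$$

where

$$
W(\mathcal T)=\mathrm{RSS}(\mathcal T)+\sum_i\frac{an_i}{a+n_i}(\bar y_i-\bar\mu)^2=n\big(\hat s^2+\hat H(\mathcal T)\big)+O(1).
$$

Integrating against an inverse gamma prior with shape $k_0$ and scale $\lambda_0$ replaces the factors involving $\sigma^2$ by a tree-independent multiple of $(2a\lambda_0+W(\mathcal T))^{-n/2-k_0}$.

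Let $\hat\varphi$ be $\varphi$ with $\hat s^2$ in place of $s^2$, and define the energy $\mathcal E(\mathcal T)=n\hat\varphi(\hat H(\mathcal T))$. In both variance settings,

$$
\log\pi(\mathcal T)=c_n-\mathcal E(\mathcal T)-\frac b2\log n+O(1),\qquad
\mathcal E(\mathcal T)=n\varphi(H(\mathcal T))+O(\sqrt{n\log n}), \tag{6}
$$

where $c_n$ does not depend on $\mathcal T$. The energy is nonnegative, vanishes on full trees, and does not increase under Grow.

Define $\mathcal E^*$ as in (3), with $\mathcal E$ in place of $H$. Since $\varphi$ is increasing, $\mathcal E^*=n\varphi(\Gamma)+O(\sqrt{n\log n})$. Under the last hypothesis of the lemma, $\mathcal E^*=0$. It remains to prove that $\log t_{mix}=\mathcal E^*+O(\log n)$.

*Step 3: Lower bound.* If $\mathcal E^*=0$, use $t_{mix}\ge1$. Otherwise take two full trees that attain $\mathcal E^*$. They lie in different connected components of $\{\mathcal E<\mathcal E^*\}$. One of these components, $S$, has $\pi(S)\le1/2$.

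Every move out of $S$ lands in $\{\mathcal E\ge\mathcal E^*\}$, and $S$ contains a full tree. Stationarity and (6) give

$$
Q(S,S^c)\le\pi\{\mathcal E\ge\mathcal E^*\}\le n^{O(1)}e^{-\mathcal E^*}\pi(S).
$$

Now apply (5).

*Step 4: Upper bound.* We bound both ends of the spectrum by paths, as in Diaconis and Stroock (1991). Fix a full tree $\mathcal T_*$. From any $\mathcal T$, grow to a full tree, continue to $\mathcal T_*$ at energy at most $\mathcal E^*$, and erase cycles.

The energy on this path is at most $\mathcal E(\mathcal T)+\mathcal E^*$. By (2) and (6), each step $z\to z'$ satisfies

$$
\pi(z)Q(z'\mid z)\ge\pi(\mathcal T)/\Lambda,\qquad\Lambda=n^{O(1)}e^{\mathcal E^*}.
$$

So does the holding step $\mathcal T_*\to\mathcal T_*$. For $h:\Omega\to\mathbb R$, put

$$
\mathcal D^\pm(h)=\langle h,(I\pm Q)h\rangle_\pi=\tfrac12\sum_{z,z'}\pi(z)Q(z'\mid z)\big(h(z)\pm h(z')\big)^2 .
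$$

Telescoping the differences along the path gives

$$
\pi(\mathcal T)\big(h(\mathcal T)-h(\mathcal T_*)\big)^2\le|\Omega|^2\Lambda\,\mathcal D^-(h).
$$

Also, $h(\mathcal T)$ is an alternating sum of the terms $h(z)+h(z')$ along the path and the final term $\frac12(h(\mathcal T_*)+h(\mathcal T_*))$. This gives

$$
\pi(\mathcal T)h(\mathcal T)^2\le|\Omega|^2\Lambda\,\mathcal D^+(h).
$$

Summing both bounds over $\mathcal T$ shows that $\gamma_*\ge(|\Omega|^3\Lambda)^{-1}$. By (6), $\log(1/\min\pi)=O(n)$, so (5) completes the proof. $\square$

#### A.1.2 Proof of Lemma 3 (Moves and uncut edges)

A Swap with $v=w$ would require both $\tau<\rho$ and $\rho<\tau$ by (V), so it cannot occur. For the other claims, note that a $j$-edge at level $\ell$ is cut only if both endpoints reach a node with rule $(j,\ell)$.

(i) In $\mathcal T'$, all of $C\cap A^-\cap B^+$ is sent to one subtree. That subtree is $R$ for a Change or left Swap, $P$ for a right Swap, and $P'$ for a double Swap. In $\mathcal T$ it lies to the right of $A$, so its thresholds on $v$ exceed $\tau$. The $v$-edges inside $A^-$ have level less than $\tau$, so none is cut.

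(ii) In $\mathcal T$, the box $C\cap A^-$ is sent to $L$. In $\mathcal T'$, the subtree $L$ lies to the left of $B$, so its thresholds on $w$ are less than $\rho$. $\square$

#### A.1.3 Proof of Lemma 4 (Conserved spine counts)

Reflecting all coordinates and exchanging left with right preserves the set of moves. It therefore suffices to treat $N_g^-$. A move at a node off the leftmost path changes no spine rule and no cell of a spine node's left child. Three cases remain. We use the notation of Lemma 3, which also applies with $(\mathcal T,A)$ and $(\mathcal T',B)$ interchanged.

*Case 1: Grow or Prune.* The node that is added or removed has a leaf as its left child. Since $g$ is constant on that leaf, the node is not counted.

*Case 2: Left or double Swap.* The rules $A$ and $B$ exchange places on the spine. The left child of every other spine node keeps its cell.

The left child of the spine node carrying $A$ has cell $C\cap A^-$ in $\mathcal T$ and cell $C\cap A^-\cap B^-$ in $\mathcal T'$. Since $v\ne w$, each $v$-edge of $C\cap A^-$ lies entirely in $B^-$ or entirely in $B^+$. By Lemma 3(i), $g$ is equal across those in $B^+$. So this node is unfinished in $\mathcal T$ exactly when it is unfinished in $\mathcal T'$. The same argument applies to $B$.

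*Case 3: Change or right Swap.* The spine rule $A$ becomes $B$, and the rest of the spine below it lies in $L$. Let $\kappa(x)$ be $x$ with $x_w$ replaced by $\min\{x_w,\rho\}$.

For $x\in C\cap A^-$, the point $\kappa(x)$ lies in $C\cap A^-\cap B^-$. It follows the same route through $L$ as $x$, because the thresholds of $L$ on $w$ are less than $\rho$. Hence $g(\kappa(x))=g(x)$.

Take any node of $L$, with cell $F$ in $\mathcal T$ and cell $F'$ in $\mathcal T'$. Then $\kappa(F)\subset F'$. Moreover, $\kappa$ maps points that differ only in coordinate $j$ to points that differ at most in that coordinate. Together with the symmetric argument, this gives, for every $j$,

$$
g\text{ varies with }x_j\text{ on }F\iff g\text{ varies with }x_j\text{ on }F'. \tag{7}
$$

Thus every node of $L$ keeps its status. If $v=w$, then (7) at the root of $L$ shows that the top node keeps its status too.

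Now let $v\ne w$, and suppose the top node is unfinished in $\mathcal T$ but not in $\mathcal T'$. Choose $x,x'\in C\cap A^-$ that differ only in coordinate $v$ and have $g(x)\ne g(x')$. We move both points in three steps, none of which changes their values under $g$.

1. Apply $\kappa$. Both points now lie in $C\cap A^-\cap B^-$.
2. Set coordinate $w$ to $\rho$. The values are unchanged because $g$ does not vary with $x_w$ on $C\cap B^-$.
3. Raise coordinate $w$ to $\rho+1$. The points remain in $C$ because $B$ splits $C$, and the values are unchanged by Lemma 3(ii).

Hence $g$ varies with $x_v$ on $C\cap A^-\cap B^+$, contradicting Lemma 3(i). By symmetry, the top node has the same status in both trees. $\square$

### A.2 Proof details for Sections 4.1 and 4.2

#### A.2.1 Proof of Theorem 5 (Barrier estimates)

With Grow and Prune alone, every path between trees with different root rules passes through $\mathcal T_0$. Since $H(\mathcal T_0)=\operatorname{Var}\{f_0(\mathbf x)\}$ is the largest value of $H$, the first claim follows.

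*Step 1: Upper bounds.* We connect the full subtrees on a box $C$ by induction on its size, keeping all leaves outside $C$ as single points. Subtrees with the same root rule are connected by treating one child at a time.

It remains to pass from root rule $A=(v,\tau)$ to root rule $B=(w,\rho)$. Let $L$ be a full tree on $C\cap A^-\cap B^-$, and let $R$ be a full tree on $C\cap A^+\cap B^+$. Then $A[L,R]$ and $B[L,R]$ satisfy (V) and are related by a Change. Each can be grown to a full subtree without increasing $H$.

Every leaf of $A[L,R]$ is a segment in direction $w$, so the whole tree has impurity at most $\mathbb E\operatorname{Var}\{f_0(\mathbf x)\mid\mathbf x_{-w}\}$. The same holds for $B[L,R]$ with $v$ in place of $w$. This proves the upper bound in (b).

For $d=1$ it suffices to use $\rho=\tau+1$. Each of the two trees then has one two-point leaf, and all its other leaves are points. Hence $\Gamma\le\max_e\omega(e)$.

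*Step 2: Lower bound in (a).* Let $e=\{\tau,\tau+1\}$ and $g=\mathbf 1\{x\le\tau\}$. As in the proof of Theorem 1, there are two full trees such that every path between them leaves $Z(g)$. A tree outside $Z(g)$ does not cut $e$, so $\Gamma\ge\omega(e)$.

*Step 3: Lower bound in (b).* Take any path from a full tree with root rule $(v,m-1)$ to one with root rule $(v,\tau)$. Let $\mathcal T\to\mathcal T'$ be its first step out of the set of trees whose root rule is $(v,\ell)$ for some $\ell>\tau$. There are three possibilities.

- If $\mathcal T'=\mathcal T_0$, it cuts no edge.
- If its root rule is $(v,\rho)$ with $\rho\le\tau$, the move is a Change. By (V), the thresholds on $v$ are less than $\rho$ in $L$ and greater than $\ell$ in $R$. So $\mathcal T$ cuts no $v$-edge at level $\tau$.
- If its root rule is $(w,\rho)$ with $w\ne v$, Lemma 3(i) shows that $\mathcal T'$ cuts no $v$-edge at level $\tau$ in $\{x_w=m\}$.

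The edges in question are pairwise disjoint, so (4) gives the bound. Reflection gives the version for $\tau\ge2$.

*Step 4: Additive functions.* The upper bound in (b) equals $V$. Choose $f_v$ with variance $V$, and let $\delta$ be its largest absolute jump between adjacent levels. Then $V\le m^2\delta^2/4$. Since $m\ge3$, one version of (b) applies at the level of this jump. The sum there has $m^{d-2}$ terms, each equal to $\delta^2/(2m^d)$. Hence $\Gamma\ge\delta^2/(2m^2)\ge2V/m^4$. $\square$

#### A.2.2 Proof of Theorem 6 (Trapping from the one-leaf tree)

Write $Z=Z(f_0)$ and $N^\pm=N^\pm_{f_0}$, and let $w$ be an irrelevant feature. By (4), every tree outside $Z$ has $H\ge h_0$.

*Step 1: Optimal trees have no idle rule.* Suppose a tree in $Z$ has a subtree $(v,\tau)[L,R]$ with cell $C$, where $(v,\tau)$ is idle.

If $R$ has no rule on $v$, then $f_0$ does not vary with $x_v$ on $C\cap\{x_v\ge\tau\}$. Replace the subtree by $L$.

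Otherwise let $\tau'$ be the smallest threshold on $v$ in $R$. Then $f_0$ does not vary with $x_v$ on $C\cap\{\tau\le x_v\le\tau'\}$. Replace the top rule by $(v,\tau')$, and replace each node of $R$ that carries $(v,\tau')$ by its right subtree.

In both cases the result lies in $Z$ and has fewer leaves.

*Step 2: Posterior concentration.* Let $n_x$ and $\bar y_x$ be the count and mean response at $x$. For $\mathcal T\in Z$ we have $\mathrm{RSS}(\mathcal T)\le\sum_i(y_i-f_0(\mathbf x_i))^2$, and hence

$$
n\hat H(\mathcal T)\le\sum_x n_x(\bar y_x-f_0(x))^2 .
$$

The right side has expectation at most $K^2m^d$. By Markov's inequality, with probability tending to one, $\mathcal E=O(\log\log n)$ on all of $Z$.

By (6), each tree in $Z\setminus\mathrm{OPT}$ then has at most $n^{-1/2+o(1)}$ times the mass of an optimal tree. Trees outside $Z$ have exponentially small mass. This proves (a).

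*Step 3: The trap.* Let $S$ be the set of trees in $Z$ that maximize both $N^-$ and $N^+$ over $Z$. By Lemma 4, any move out of $S$ also leaves $Z$.

To see that $S$ is nonempty, take a maximizer of $N^-$ and replace each node that splits on $w$ by its left subtree. Those nodes were not counted, and the remaining spine nodes keep their status because $f_0$ ignores $x_w$. This gives a maximizer $L\in Z$ with no rule on $w$. The mirror construction gives a maximizer $R\in Z$ of $N^+$ with no rule on $w$. Then $(w,1)[L,R]\in S$.

Every tree in $S$ has an idle root rule. Indeed, suppose its root rule $(v,\tau)$ is not idle. If $\tau\le m-2$, form a tree whose left spine is $(v,m-1)$ followed by the old left spine, and make every right subtree along this spine full. This tree satisfies (V). It lies in $Z$, because its leftmost leaf is unchanged and all its other leaves are points.

The left children of the old spine nodes keep their cells, and the new root is unfinished. Thus $N^-$ has increased, which is a contradiction. If $\tau=m-1\ge2$, the mirror construction increases $N^+$.

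*Step 4: Entering and staying.* Starting from $(w,1)[L,R]$, prune nodes on whose cells $f_0$ is constant until none remains. By Lemma 4, the resulting tree $\mathcal T^\dagger$ lies in $S$. Fix a sequence of fewer than $m^d$ Grow moves from $\mathcal T_0$ to $\mathcal T^\dagger$. The first of them installs the idle rule $(w,1)$.

By (2), (6) and the monotonicity of $\mathcal E$, each of these moves has probability at least a constant times $n^{-1/2}$. Once the chain is in $S$, reversibility gives $Q(\mathcal T'\mid\mathcal T)\le\pi(\mathcal T')/\pi(\mathcal T)$. The probability of leaving $S$ in one step is therefore at most

$$
\exp\big(-n\varphi(h_0)+O(\sqrt{n\log n})\big).
$$

A union bound over $t_n$ steps proves the first claim of (b). The hitting time bound follows from Step 1.

*Step 5: Generic designs.* Splitting a cell into $C^-$ and $C^+$ strictly decreases $H$ unless

$$
\sum_{x\in C^-}\sum_{x'\in C^+}\nu(x)\nu(x')\big(f_0(x)-f_0(x')\big)=0 .
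$$

At each internal node of $\mathcal T^\dagger$, the function $f_0$ is nonconstant on the cell. The left side is then a nonzero homogeneous polynomial in $\nu$, so its zero set in the simplex has measure zero.

The tree $\mathcal T^\dagger$ does not depend on $\nu$. Thus, for almost every $\nu$, each Grow move in Step 4 strictly decreases $H$. By (2) and (6), each then has probability at least $c$, which proves the first claim of (c).

Distinct leaves almost surely receive distinct values. On the trapping event, the sampled function therefore jumps across an edge at the level of an idle rule. By (a), the posterior probability of any such jump is at most $n^{-1/4}$. This gives the total variation bound. $\square$

### A.3 Proof of Proposition 7 (Polynomial mixing)

(a) We show by induction on $d$ that full trees are joined by paths of full trees. For $d=1$ there is only one full tree. Full trees with the same root rule are joined one child at a time.

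For distinct rules $A$ and $B$, let $L$ be a full tree on the other $d-2$ features. Then $A[B[L,L],B[L,L]]$ and $B[A[L,L],A[L,L]]$ are full and are related by a double Swap. Now apply Lemma 2.

(b) Work on the event of Appendix A.1.1. Let $\Psi$ be the matrix of leaf indicators of an ensemble, evaluated at the data. Up to a term common to all ensembles, the log marginal likelihood is

$$
-\frac12\log\det\big(I+\Psi^\top\Psi/a\big)-\frac1{2a\sigma^2}\min_\theta\Big\{\|\mathbf y-\Psi\theta\|^2+a\|\theta-\bar\mu\mathbf 1\|^2\Big\}.
$$

The first term is $O(\log n)$. The least squares fit has empirical norm at most $K$, so it is bounded on $\mathcal X$ by $K\sqrt{2/\nu_{\min}}$. There are finitely many ensembles, so this fit has a coefficient vector of norm $O(1)$. The minimum above is therefore $\mathrm{RSS}+O(1)$, and

$$
\log\pi=c_n-\frac{\mathrm{RSS}}{2a\sigma^2}+O(\log n).
$$

Fix a full tree $\mathcal T_*$. From any ensemble, grow the first tree until it is full. Then prune and regrow each of the other trees into $\mathcal T_*$, and finally do the same to the first tree.

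The residual sum of squares does not increase in the first stage. Afterwards it is minimal, because some tree is always full. Step 4 of Appendix A.1.1 therefore applies on $\Omega^M$ with $\Lambda=n^{O(1)}$. $\square$

### A.4 A variant of the double Swap

Suppose the double Swap is replaced by the partition-preserving move

$$
A[B[L,P],B[P',R]]\leftrightarrow B[A[L,P'],A[P,R]].
$$

Theorem 1 still holds, with the barrier of this move set. The proof of Lemma 2 is unchanged. In place of Lemma 4, we show that moves within $Z(g)$ preserve the property that *some node of the tree is unfinished*.

Grow and Prune are handled by Case 1 of Appendix A.1.3. For the other moves, first consider the nodes whose rules are rewritten.

- The arguments of Cases 2 and 3 do not use that the top node is on the spine. They cover both nodes of a left Swap, and the top node of a Change or right Swap.
- In a single Swap, (V) implies that $P$ has no rule on $v$ or $w$. So the lower node of a right Swap is never unfinished.
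- In the new move, a top rule is unfinished exactly when one of its two copies in the other tree is.

Next consider the subtrees whose cells change. It suffices to verify (7) for their nodes. We proved it for $L$ in a Change or right Swap, and reflection gives it for $R$ in a Change or left Swap.

For $P$ in a right Swap, fix the coordinates other than $v$ and $w$. On the two cells of $P$, the function $g$ equals its values at $(x_v,x_w)=(\tau+1,\rho)$ and $(\tau,\rho+1)$ respectively. By Lemma 3(ii), applied in both directions, these both equal its value at $(\tau,\rho)$. So (7) holds for $P$. The left Swap follows by reflection.

Finally, a full tree in which every node splits off the lowest remaining level of its feature has no unfinished node. Use this as the second tree in the proof of Theorem 1, and use its mirror image when $\tau=m-1$. The rest of that proof is unchanged. $\square$
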